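# Convergence Rates for Noise-Free Rank Axis Recovery via Differentiable Ranking: Every Exponent from 3/4 to 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank axis is a direction along which embeddings are ordered by an attribute. Anonymous (2026) estimate it by minimizing a soft Spearman loss or a Fenchel–Young loss. They prove consistency with regularization $1/(Kn)$, where $K$ bounds the densities of the projected scores. We determine how far this guarantee can be strengthened without noise and in fixed dimension, under the additional condition that the embedding density is bounded below on some ball. The error of the global minimizers of either loss is at most $n^{-3/4}$, up to logarithms, and at least of order $n^{-3/2}$ in probability. Every exponent from $3/4$ to $3/2$ is attained, up to logarithms, by a fixed planar distribution satisfying the original assumptions. For one smooth distribution, lowering the regularization by one percent changes the exponent from $3/4$ to $3/2$. Regularization at most $n^{-2}$ gives the rate $n^{-2}$, which is optimal for estimation from ranks. The gap is caused by a term, common to both losses, that does not depend on the labels.

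## 1 Introduction

Pretrained embeddings often order images by age, crowd size, or quality along a single direction, called a *rank axis* (Sonthalia et al., 2025). Anonymous (2026) estimate this direction with two losses built from the soft rank operator of Blondel et al. (2020b). They show that both estimators converge to the true axis when the attribute is noise-free, and that the Spearman estimator also tolerates Gaussian noise. Their theorems give no rate.

Without noise, very fast recovery is possible. A ranking of $n$ points contains $\binom n2$ comparisons, which confine the axis to a cell of diameter about $n^{-2}$. Soft ranks blur the comparisons between nearby scores, and these are the most informative ones. This leads to a quantitative question. *Which rates of convergence are possible under the assumptions that guarantee consistency?*

We answer it by splitting each loss into two terms. One penalizes inverted pairs and vanishes at the true axis. The other measures how crowded the projected scores are. It ignores the labels, and its gradient moves the minimizer away from the true axis. This gradient can be large because the regularization $1/(Kn)$ allows the soft rank to pool long runs of scores wherever their density approaches $K$.

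We make four contributions, all for global minimizers, in fixed dimension, without noise, and with a density bounded below on some ball. (i) We give an exact decomposition of both losses (Section 3.1). (ii) We prove that the error lies between $n^{-3/2}$ and $n^{-3/4}$, up to logarithms, and that every exponent in this range occurs in the plane (Section 3.2). (iii) We compute the exponent for several classes of distributions and construct a smooth example with the worst exponent (Section 3.3). (iv) We show that the same losses attain the optimal rate $n^{-2}$ under weaker regularization (Section 3.4).

## 2 Related Works

**Rank Axes and Rank Estimators.** The closest work is Anonymous (2026), whose estimators and assumptions we adopt. Their Theorems 3 and 4 establish consistency. Estimators based on hard ranks go back to Han (1987). Under noise and regularity conditions they converge at rate $n^{-1/2}$ (Sherman, 1993; Cavanagh & Sherman, 1998). Those objectives have no crowding term.

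**Recovery from Exact Orderings.** The benchmark $n^{-2}$ is not new. Cover (1967) counts the orderings induced by linear functions. Nguyen et al. (2011) observe squared error of order $n^{-4}$ in simulations of reconstruction from ordered frame coefficients. Bodini (2026) proves that the cell of a fixed direction has size of order $n^{-2}$ under density conditions. These works do not analyze soft-rank losses.

**Differentiable Ranking and Crowding.** We use the Fenchel–Young construction of Blondel et al. (2020a) and the reduction of soft ranking to isotonic regression of Blondel et al. (2020b). Our crowding term is a discrete analogue of the projection onto a density constraint in models of crowd motion (Maury et al., 2010). Similar pooling occurs in one-dimensional sticky particle systems (Vysotsky, 2008). The main step of our upper bound adapts the idea of Glaeser's (1963) inequality: a nonnegative function with bounded second derivative has a small slope wherever its value is small.

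## 3 Main Results

### 3.1 Setting and Loss Decomposition

Fix $d\ge2$. Let $F\in\mathbb R^{n\times d}$ have rows $f_i^\top$, and let $t$ be the rank vector of the attributes $a_1,\dots,a_n$. For $v\in\mathbb S^{d-1}$, the scores are $s(v)=Fv$. The soft rank $r(v)$ is the Euclidean projection of $s(v)/l_n$ onto the permutahedron $\mathcal P(n)$, the convex hull of the permutations of $(1,\dots,n)$. The two losses are

$$
\mathcal L^{\rm Sp}(v)=\|r(v)-t\|^2,\qquad
\mathcal L^{\rm FY}(v)=\Big\|\frac{s(v)}{l_n}-t\Big\|^2-\Big\|\frac{s(v)}{l_n}-r(v)\Big\|^2 .
$$

These are the losses of Anonymous (2026), multiplied by $n^3$ and $2n/l_n$ respectively. An *estimator* $\hat v$ is any global minimizer of either loss on $\mathbb S^{d-1}$.

We keep the numbering of their assumptions, set the noise to zero, and add one condition.

- **(A1)–(A3)** For each $v$, the distribution function of $v^\top f$ is continuous and strictly increasing on its support. Its quantile function is continuous on $[0,1]$ and is almost surely the uniform limit of the sample quantiles.
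- **(A4)** For every unit vector $v$, the score $v^\top f$ has a density $p_v\le K$.
- **(A5)** The regularization is $l_n=1/(Kn)$.
- **(A6)** The $f_i$ are i.i.d. from a compactly supported law $P_f$, and $a_i=\langle v^*,f_i\rangle$ for a unit vector $v^*$.
- **(B)** On some ball, with center $x_0$ and radius $\rho$, the law $P_f$ dominates a positive multiple of Lebesgue measure.

Our general bounds do not need (A1)–(A3), but all our examples satisfy them.

Let $t(v)$ be the hard rank vector of $s(v)$, with ties broken by a fixed rule. Define the *crowding term* and the set of inverted pairs by

$$
H(v)=\|r(v)-t(v)\|^2,\qquad
\mathrm{Inv}(v)=\{(i,j):t_i<t_j,\ t_i(v)>t_j(v)\}.
$$

**Proposition 1 (Loss decomposition).** *For every permutation vector $t$ and every $l_n>0$,*

$$
\mathcal L^{\rm Sp}(v)=H(v)+2\sum_{\mathrm{Inv}(v)}|r_i(v)-r_j(v)|,\qquad
\mathcal L^{\rm FY}(v)=H(v)+\frac2{l_n}\sum_{\mathrm{Inv}(v)}|s_i(v)-s_j(v)|.
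$$

*Moreover, $H\le\mathcal L^{\rm Sp}\le\mathcal L^{\rm FY}$.*

The quantity $l_n^2H(v)$ is the least squared displacement that spreads the sorted scores at least $l_n$ apart. It depends on the embeddings alone.

### 3.2 The Range of Convergence Rates

**Theorem 1 (Universal bounds).** *Under (A4)–(A6) and (B), there is a constant $C$, depending on $P_f$ and $K$, with the following properties.*

*(a) With probability tending to one, every estimator satisfies*

$$\|\hat v-v^*\|\le Cn^{-3/4}(\log n)^{11/4}.$$

*(b) For every $\epsilon>0$,*

$$\limsup_{n\to\infty}P\big(\text{some estimator satisfies }\|\hat v-v^*\|\le\epsilon n^{-3/2}\big)\le C\epsilon .$$

We say that $(P_f,v^*,K)$ *has exponent* $\kappa$ if there is a constant $C$ such that, with probability tending to one, every estimator satisfies

$$n^{-\kappa}(\log n)^{-C}\le\|\hat v-v^*\|\le n^{-\kappa}(\log n)^{C}.$$

Theorem 1 restricts $\kappa$ to $[3/4,3/2]$. The next result shows that there is no further restriction.

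**Theorem 2 (Every exponent occurs).** *For every $\kappa\in[3/4,3/2]$, some triple $(P_f,v^*,K)$ with $d=2$ satisfies (A1)–(A6) and (B) and has exponent $\kappa$.*

The distribution in Theorem 2 does not change with $n$.

### 3.3 What Determines the Exponent

Two features of the distribution matter. One is the *slack* $K-p_v$. The other is the transverse conditional mean

$$m_v(x)=\mathbb E\big[(I-vv^\top)f\mid v^\top f=x\big].$$

**Theorem 3 (Exponents for regular distributions).** *Assume (A4)–(A6) and (B).*

*(a) Suppose that $\sup_v\|p_v\|_\infty<K$, and that $m_v$ has uniformly bounded total variation for $v$ near $v^*$. Then the exponent is $3/2$.*

*(b) Suppose that $P_f$ is spherically symmetric and supported in the ball of radius $R$, with projected density $p$. If $K-p(x)\asymp|x|^\alpha$ on $[-R,R]$ for some $\alpha>1/2$, then the exponent is $1+1/(2\alpha+1)$.*

*(c) If $P_f$ is spherically symmetric and $p=K$ near $0$, then the exponent is $1$.*

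For instance, the uniform distribution on a centered ball has exponent $6/5$ when $K=p(0)$, and exponent $3/2$ for every larger $K$.

To obtain exponents below $1$, we let $m_{v^*}$ vary where the slack is small. This is delicate because rotating the axis then changes the score density to first order, while (A4) must hold in every direction. The following construction lets the slope of $m_{v^*}$ be of the order of the square root of the slack.

**Example 1 (Smooth distributions with slow recovery).** Let $Z=TU$, where $U$ is uniform on $\mathbb S^2$ and $T$ is independent of $U$, with a smooth density that is positive exactly on $(1,2)$. Let $\varrho_0$ be the density of $(Z_1,2Z_2)$, and set $K=\mathbb E[1/(2T)]$.

Let $\chi$ be a smooth even probability density supported in $[-1,1]$. Let $g(x)=e^{-1/x}$ for $x>0$ and $g(x)=0$ otherwise. Fix $\beta\in[1,2)$, and choose smooth functions $\mu,q$ supported in $[0,1.5]$ such that

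$$\int\mu=0,\qquad \mu=g^2\ \text{ and }\ q'=g^\beta\ \text{ on }(-\infty,1.3].$$

For a sufficiently small constant $\eta>0$, let $P_f$ have density

$$\varrho(s,w)=\varrho_0(s,w)-\eta\big(\mu(s)\chi(w)+q(s)\chi'(w)\big),$$

and let $v^*=(1,0)$. *Then (A1)–(A6) and (B) hold, and the exponent is $1/2+\beta/4$. If $K$ is replaced by any larger constant, the exponent is $3/2$.*

With $\beta=1$, an arbitrarily small proportional decrease in $l_n$ therefore squares the error, up to logarithms.

### 3.4 Weaker Regularization

**Proposition 2 (The optimal rate).** *Assume (A4), (A6), and (B).*

*(a) If $0<l_n\le n^{-2}$, then for every $M\ge1$,*

$$\limsup_{n\to\infty}P\big(\text{some estimator satisfies }\|\hat v-v^*\|\ge Mn^{-2}\big)\le C/M.$$

*(b) If $v^*$ is uniform on the sphere and independent of $F$, every function $\tilde v$ of $(F,t)$ satisfies $P(\|\tilde v-v^*\|\le\epsilon n^{-2})\le C\epsilon^{d-1}$.*

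Part (b) is the classical cell-counting bound. Together with Theorem 1(b), the proposition shows that (A5) costs at least a factor of order $\sqrt n$ for every distribution considered here. All proofs are given in the Appendix.

## 4 Conclusion

Under the nondegeneracy condition (B), the noise-free consistency theorems of Anonymous (2026) can be strengthened to the rate $n^{-3/4}$, up to logarithms. Their assumptions imply no larger exponent. The possible exponents fill $[3/4,3/2]$, and none reaches the optimal value $2$.

The analysis has limits. It concerns global minimizers, so Proposition 2 does not assert that gradient descent succeeds with such small regularization. The dimension is fixed, the attributes are noise-free, and the logarithmic factors have not been optimized.

## A Appendix

### A.1 Preliminaries

**Notation.** Write $l=l_n$, $\Lambda=\log n$, and $\theta(v)=\|v-v^*\|$. Let $R$ bound $\|f\|$. Positive constants $c,C$ may depend on $P_f$ and $K$ and may change between lines. We abbreviate "with probability tending to one" as w.h.p. Almost surely $t=t(v^*)$, so both losses equal $H(v^*)$ at $v^*$.

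When a direction $v$ is fixed, we label the sample so that $t_i(v)=i$, and put

$$y_i=s_i/l-i.$$

Let $\nu$ be the nondecreasing least-squares fit to $y$. The isotonic reduction of Blondel et al. (2020b) states that $r=s/l-\nu$. Hence

$$e:=r-t(v)=y-\nu,\qquad H(v)=\|e\|^2 .$$

A *block* is a maximal interval of indices on which $\nu$ is constant. Its *span* is the interval between its first and last scores. The optimality conditions for isotonic regression are

$$E_k:=\sum_{i\le k}e_i\ge0,\quad\text{with equality at the end of each block.}\tag{1}$$

Thus $e$ sums to zero on each block and is orthogonal to $\nu$. Its first entry in a block is nonnegative and its last is nonpositive. Consequently, $y$ is no larger at the end of a block than at its start. Equivalently, a block of $N$ points has a span of length at most $l(N-1)$.

Within a block, $r_{k+1}-r_k=(s_{k+1}-s_k)/l$. Between blocks, this difference is at most $(s_{k+1}-s_k)/l$ and equals $1+e_{k+1}-e_k\ge1$. Summing gives

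$$\min\{1,(s_j-s_i)/l\}\le r_j-r_i\le(s_j-s_i)/l\qquad(i\le j).\tag{2}$$

Finally, define the rescaled crowding gradient

$$\Gamma(v)=(I-vv^\top)F^\top e .$$

Since $|e_i|\le n$, we always have $\|\Gamma(v)\|\le\|F^\top e\|\le Rn^2$.

**Proof of Proposition 1.** The vectors $t$ and $t(v)$ have equal norms. Counting inversions therefore gives, for every $z\in\mathbb R^n$,

$$\|z-t\|^2-\|z-t(v)\|^2=2\langle z,t(v)-t\rangle=2\sum_{\mathrm{Inv}(v)}(z_i-z_j).$$

Taking $z=r$ proves the first identity. For the second, take $z=s/l$ and use

$$\|z-t(v)\|^2-\|z-r\|^2=\|\nu+e\|^2-\|\nu\|^2=\|e\|^2.$$

The inequalities follow from (2). □

**Preliminary Technical Lemmas.** The lemmas assume (A4)–(A6) and (B), except that Lemma 3 does not use (A5).

**Lemma 1 (One-sided smoothness).** *For all unit vectors $v,v'$,*

$$H(v')\le H(v)+\frac2l\langle\Gamma(v),v'-v\rangle+Cn^3\|v'-v\|^2 .$$

*When $v=v^*$, the left side may be replaced by either loss at $v'$.*

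*Proof.* Let $G(z)=\|z-t(v)\|^2-\operatorname{dist}(z,\mathcal P(n))^2$. Its gradient $2(\operatorname{Proj}_{\mathcal P(n)}z-t(v))$ is 2-Lipschitz. Proposition 1 with target $t(v)$ gives $G(Fv/l)=H(v)$ and $G(Fv'/l)\ge H(v')$. When $v=v^*$, the value $G(Fv'/l)$ also dominates both losses. Smoothness gives

$$G(Fv'/l)\le H(v)+\frac2l\langle F^\top e,v'-v\rangle+l^{-2}\|F(v'-v)\|^2 .$$

Now use $\|F\|\le R\sqrt n$, $\|F^\top e\|\le Rn^2$, and $\langle v,v'-v\rangle=-\|v'-v\|^2/2$. □

**Lemma 2 (Slab counts).** *W.h.p., the following hold for all $v$ simultaneously.*

*(a) An interval of length $h$ contains at most $C(nh+\Lambda)$ scores.*

*(b) For $i\le j$, we have $y_i-y_j\le C\sqrt{(j-i)\Lambda}$.*

*(c) On a block of $N$ points, both $|e_i|$ and the oscillation of $y$ are at most $C\sqrt{N\Lambda}$. Call the block large if $N\ge C_1\Lambda$, for a suitable constant $C_1$. The span $J$ of a large block satisfies*

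$$|J|\ge lN/2,\qquad\frac1{|J|}\int_J(K-p_v)\le C\sqrt{\Lambda/N}.\tag{3}$$

*(d) Consecutive scores that both lie within $\rho/2$ of $v^\top x_0$ differ by at most $C\Lambda/n$.*

*Proof.* The slabs $A=\{f:v^\top f\in J\}$, with $J$ an interval, form a class of finite VC dimension. Let $N_A$ count the sample points in $A$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) imply that, with probability at least $1-1/n$, all slabs satisfy

$$nP_f(A)-C\sqrt{nP_f(A)\Lambda}\le N_A\le nP_f(A)+C\sqrt{N_A\Lambda}.$$

The function $N-C\sqrt{N\Lambda}$ is increasing wherever it is positive. Hence, whenever $J$ contains at least $N$ scores,

$$N-C\sqrt{N\Lambda}\le n\int_Jp_v\le|J|/l.\tag{4}$$

This proves (a) and (b).

For $i$ in a block with endpoints $a\le b$, part (b) gives

$$y_a-C\sqrt{N\Lambda}\le y_i\le y_b+C\sqrt{N\Lambda}.$$

Since $y_b\le y_a$ and $\nu$ is the block mean of $y$, the first claim of (c) follows. Combining (4) with $|J|/l\le N$ gives (3).

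For (d), the open slab between the two scores is empty, so its probability is at most $C\Lambda/n$. By (B), this probability is at least a constant times its width. □

**Lemma 3 (Inverted pairs).** *Let $M\ge1$. With probability at least $1-C/M-C\Lambda/n$, every $v$ with $\theta=\theta(v)\ge M/n^2$ inverts at least $cn^2\theta$ pairs whose embeddings lie within $\rho/2$ of $x_0$ and whose scores differ by at least $c\theta$.*

*Proof.* (Step 1: Counting pairs) Fix a finite $1/4$-net of the unit sphere of $(v^*)^\perp$. For $w$ in this net and $h=2^{-k}\rho/8$ with $k\ge0$, count the ordered pairs $(i,j)$ such that

$$\|f_i-x_0-\tfrac38\rho w\|\le\tfrac\rho8,\qquad\|f_j-x_0+\tfrac38\rho w\|\le\tfrac\rho8,\qquad\tfrac h2<\langle v^*,f_j-f_i\rangle\le h .$$

By (B), the mean count is at least $cn^2h$. Given either point, a pair is counted with probability at most $Kh$. The variance is therefore at most $C(n^2h+n^3h^2)$.

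By Chebyshev's inequality, the count falls below half its mean with probability at most $C/(n^2h)+C/n$. Summing over $w$ and over $h>\rho M/(32n^2)$ gives the stated probability.

(Step 2: The pairs are inverted) Write $v=av^*+bw'$, with $b\ge0$ and $w'\perp v^*$ a unit vector. Choose $w$ within $1/4$ of $w'$, and choose $h\in(\rho\theta/32,\rho\theta/16]$. Every counted pair has $t_i<t_j$ and $\langle w',f_i-f_j\rangle\ge\rho/4$. Thus

$$s_i(v)-s_j(v)\ge b\rho/4-a\langle v^*,f_j-f_i\rangle .$$

If $a\ge0$, then $b\ge\theta/\sqrt2$, and the right side is at least $h$. If $a<0$, it is at least $(b+|a|)h/2\ge h/2$. □

For the next two lemmas, let $\mathcal C=\{v:\theta(v)\le\delta_n\}$ be a deterministic cap. Let $\mathcal N\subset\mathcal C$ be a deterministic $n^{-5}$-net that contains $v^*$ and has at most $n^C$ points. Put

$$\bar\Gamma=\max_{v\in\mathcal N}\|\Gamma(v)\|.$$

**Lemma 4 (The crowding gradient controls the error).** *W.h.p., every estimator, with $\theta=\theta(\hat v)$, satisfies*

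$$\theta\ge c\min\{n^{-1},\,n^{-2}\|\Gamma(v^*)\|\}.\tag{5}$$

*If $\hat v\in\mathcal C$, it also satisfies*

$$\theta\le C\Lambda(\bar\Gamma+1)/n^2,\tag{6}$$

$$\|\Gamma(v^*)\|^2\le Cn^2\bar\Gamma\theta+C.\tag{7}$$

*Proof.* (Step 1: Stationarity) The scores of an inverted pair differ by at most $2R\theta(v)$. By (2) and Proposition 1, the two losses coincide on $\{\theta(v)<l/(2R)\}$. An estimator in this set is thus a stationary point of the differentiable loss $\mathcal L^{\rm FY}$. It is a zero of

$$v\mapsto(I-vv^\top)F^\top(r(v)-t).$$

This map is $Cn^2$-Lipschitz and equals $\Gamma(v^*)$ at $v^*$, which proves (5).

(Step 2: Variation of $H$) Let $v\in\mathcal C$. Divide a shortest arc from $v$ to $v^*$ into at most $Cn^5\theta(v)+1$ pieces of length at most $n^{-5}$. Replace the division points by nearest net points, and apply Lemma 1 along the resulting chain.

The first move, from $v$ to the net, increases $H$ by at most $Cn^{-2}$. Each later move increases it by at most $Cn^{-4}\bar\Gamma+Cn^{-7}$. Since $\bar\Gamma\le Rn^2$,

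$$H(v^*)-H(v)\le Cn\bar\Gamma\theta(v)+Cn^{-2}.\tag{8}$$

(Step 3: Upper bound) Suppose that $\theta\ge\Lambda/n^2$, since otherwise (6) is immediate. Apply Lemma 3 with $M=\Lambda$. By Lemma 2(d), every gap $\Delta$ between consecutive scores lying between such a pair is at most $C\Lambda/n$. By (2), the soft rank increases across this gap by at least $cn\Delta/\Lambda$.

Each of the $cn^2\theta$ pairs therefore has a soft-rank difference of at least $cn\theta/\Lambda$. Comparing the loss at $\hat v$ and at $v^*$ gives

$$cn^3\theta^2/\Lambda\le H(v^*)-H(\hat v).$$

Together with (8), this proves (6).

(Step 4: Lower bound) Move from $v^*$ in the direction $-\Gamma(v^*)$ through the angle $c\|\Gamma(v^*)\|/n^2$. For small $c$, Lemma 1 shows that both losses decrease by at least $c'\|\Gamma(v^*)\|^2/n$. Since $H$ lies below both losses,

$$H(\hat v)\le H(v^*)-c'\|\Gamma(v^*)\|^2/n.$$

Now (8) gives (7). □

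**Lemma 5 (Conditional fluctuations).** *(a) W.h.p., every $v\in\mathcal N$ satisfies*

$$\Big\|\Gamma(v)-\sum_ie_im_v(s_i)\Big\|\le C\sqrt{\Lambda H(v)}.$$

*(b) Let $v=v^*$ and $J_0=\{x:|x-\langle v^*,x_0\rangle|\le\rho/2\}$. For every $\lambda>0$,*

$$P\big(\|\Gamma(v^*)\|\le\lambda\mid s\big)\le C\lambda\Big(\sum_{i:\,s_i\in J_0}\min\{e_i^2,\lambda^2\}\Big)^{-1/2}.$$

*Proof.* Given the scores along a fixed $v$, the vector $e$ is determined, and the transverse components of the $f_i$ are independent and bounded. Hoeffding's inequality in each coordinate and a union bound give (a).

For (b), write $Q(Y,\lambda)=\sup_xP(x\le Y\le x+\lambda)$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) states that, for independent $Y_i$ and $0<\lambda_i\le\lambda$,

$$Q\Big(\sum_iY_i,\lambda\Big)\le C\lambda\Big(\sum_i\lambda_i^2\big(1-Q(Y_i,\lambda_i)\big)\Big)^{-1/2}.$$

Fix a unit vector $w\perp v^*$. By (B) and (A4), given $s_i\in J_0$, the law of $w^\top f_i$ dominates $c$ times Lebesgue measure on an interval of length $\rho/2$. For these indices with $e_i\ne0$, take

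$$Y_i=e_iw^\top f_i,\qquad\lambda_i=\min\{1,\rho/4\}\min\{|e_i|,\lambda\}.$$

Then $Q(Y_i,\lambda_i)\le1-c$. Adding the remaining independent terms cannot increase $Q$. □

### A.2 Proof of Theorem 1

The main step is a bound on $\Gamma(v)$ that uses (A4) in the directions near $v$.

**Lemma 6 (Uniform gradient bound).** *On the event of Lemma 2,*

$$\sup_v\|\Gamma(v)\|\le Cn^{5/4}\Lambda^{7/4}.$$

*Proof.* Fix $v$ and a unit vector $w\perp v$, and put $X_i=w^\top f_i$. We bound $\sum_ie_iX_i$.

(Step 1: Tilting the scores) Let $\Psi_k(\tau)$ be the sum of the $k$ smallest numbers among the $s_i+\tau X_i$. Their index set is obtained from $\{1,\dots,k\}$ by exchanging pairs $i\le k<j$ with $s_j+\tau X_j\le s_i+\tau X_i$.

Such an $s_i$ lies within $2R|\tau|$ of $s_k$, and each exchange lowers the sum by at most $2R|\tau|$. By Lemma 2(a),

$$\Big|\Psi_k(\tau)-\Psi_k(0)-\tau\sum_{i\le k}X_i\Big|\le C|\tau|(n|\tau|+\Lambda).\tag{9}$$

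(Step 2: Adjacent sums within a block) Suppose that $k-b+1,\dots,k+b$ lie in one block. Define

$$D(\tau)=\Psi_{k+b}(\tau)-2\Psi_k(\tau)+\Psi_{k-b}(\tau),\qquad V=\sum_{i=k-b+1}^k(X_{i+b}-X_i).$$

The quantity $D(\tau)$ is a sum of $b$ differences between tilted scores that are $b$ places apart in sorted order. The tilted scores are scores along a unit vector, multiplied by $\sqrt{1+\tau^2}\ge1$. Lemma 2(b) in that direction and Lemma 2(c) at $v$ give

$$D(\tau)\ge l\big(b^2-Cb\sqrt{n\Lambda}\big),\qquad D(0)\le l\big(b^2+Cb\sqrt{n\Lambda}\big).$$

By (9), for every $\tau$,

$$-\tau V\le Clb\sqrt{n\Lambda}+C|\tau|(n|\tau|+\Lambda).$$

Choose $|\tau|=\sqrt b\,(n\Lambda)^{1/4}/n$, with sign opposite to that of $V$. We obtain

$$|V|\le C\sqrt b\,(n\Lambda)^{1/4}.\tag{10}$$

(Step 3: Haar expansion) Let $B$ be a block of $N$ points. Bisect it recursively, splitting each interval $A$ with $|A|\ge2$ into parts $A^-,A^+$ whose sizes differ by at most one. Write bars for averages. Since $e$ has mean zero on $B$,

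$$\sum_{i\in B}e_iX_i=\sum_A\frac{|A^-||A^+|}{|A|}(\bar e_{A^+}-\bar e_{A^-})(\bar X_{A^+}-\bar X_{A^-}).$$

The first difference is at most $\operatorname{osc}_Ay$ in absolute value. For the second we use (10). If $|A|$ is odd, we first remove the outer endpoint of the larger part, which changes its average by $O(1/|A|)$. Thus

$$\Big|\sum_{i\in B}e_iX_i\Big|\le C(n\Lambda)^{1/4}\sum_A\sqrt{|A|}\,\operatorname{osc}_Ay.\tag{11}$$

(Step 4: Summing oscillations) At a depth $j$ with $2^j<N$, the block is partitioned into $2^j$ intervals, each of size at most $b=2N/2^j$. By Lemma 2(b), the oscillation of $y$ on one of them is at most its net increase there plus $C\sqrt{b\Lambda}$.

Between consecutive intervals, $y$ drops by at most $C\sqrt\Lambda$. Its net increase over all of $B$ is nonpositive. The oscillations at this depth therefore sum to at most $C2^j\sqrt{b\Lambda}$, and they contribute at most $CN\sqrt\Lambda$ to the sum in (11).

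There are $O(\Lambda)$ depths, and the block sizes sum to $n$. Hence $|\sum_ie_iX_i|\le Cn^{5/4}\Lambda^{7/4}$. □

**Proof of Theorem 1.** Part (a) follows from Lemma 6 and (6), with $\mathcal C$ the whole sphere.

For part (b), place order $n$ disjoint intervals of length $l/2$ in $J_0$. By (B), each contains at least two scores along $v^*$ with probability at least $c$. Changing one observation changes the number of such intervals by at most one. The bounded differences inequality shows that w.h.p. there are at least $cn$ of them.

For $i<j$ in one such interval, (2) gives $e_i-e_j=(j-i)-(r_j-r_i)\ge1/2$. Hence at least $cn$ indices have $s_i\in J_0$ and $|e_i|\ge1/4$. Lemma 5(b) yields

$$P\big(\|\Gamma(v^*)\|\le\epsilon\sqrt n\big)\le C\epsilon+o(1).$$

The claim follows from (5). □

### A.3 Proof of Theorem 3

From now on, $\mathcal C$ has radius $n^{-2/3}$. By Theorem 1(a), it contains every estimator w.h.p. We also use summation by parts:

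$$\sum_ie_im_v(s_i)=-\sum_{k<n}E_k\big(m_v(s_{k+1})-m_v(s_k)\big).\tag{12}$$

The next lemma produces large residuals where the slack is small.

**Lemma 7 (Crowded windows).** *Let $v=v^*$. Suppose that $p_{v^*}\ge K(1-\epsilon_n)$ on deterministic intervals $J_n$ with $\sqrt n|J_n|\to\infty$. Let $b=b_n\to\infty$ be integers such that $b\epsilon_n^2\to0$ and $b/(n|J_n|)\to0$. Then w.h.p. there is an index $k$ with $s_{k-b+1},\dots,s_{k+b}\in J_n$ and*

$$E_k\ge b^{3/2}/4,\qquad\sum_{i=k-b+1}^{k+b}e_i^2\ge b^2/8 .$$

*Proof.* Apply the distribution function of $\langle v^*,f\rangle$ to the sorted scores. The resulting uniform order statistics have spacings $\xi_i/\Xi$, where $\xi_0,\dots,\xi_n$ are independent standard exponentials with sum $\Xi$.

The $i$-th order statistic equals $i/n+O_P(n^{-1/2})$, uniformly in $i$. Thus, w.h.p., $s_i\in J_n$ whenever $i/n$ lies in the middle half of the image of $J_n$. On this deterministic range of indices,

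$$y_{i+1}-y_i\le\omega\xi_i-1,\qquad\omega:=\frac n{\Xi(1-\epsilon_n)}=1+o_P(b^{-1/2}).$$

Since $\nu$ is nondecreasing, every window in this range satisfies

$$\sum_{i=k-b+1}^k(e_i-e_{i+b})\ge\sum_{i=k-b+1}^k(y_i-y_{i+b})\ge\omega\sum_{|j|<b}(b-|j|)(1-\xi_{k+j})-(\omega-1)b^2 .$$

The weighted sum is centered, with variance asymptotic to $2b^3/3$. By the central limit theorem, it exceeds $b^{3/2}$ with probability bounded away from zero. These sums are independent for disjoint windows, and the number of disjoint windows tends to infinity.

Hence, w.h.p., the left side is at least $b^{3/2}/2$ for some $k$. It equals $2E_k-E_{k-b}-E_{k+b}$, so (1) gives the first conclusion. The second follows from the Cauchy–Schwarz inequality. □

**Proof of Theorem 3.** (Step 1: Strict slack) In case (a), inequality (3) shows that every block has $O(\Lambda)$ points. Thus $|e_i|\le C\Lambda$ and $E_k\le C\Lambda^2$. By (12) and Lemma 5(a), $\bar\Gamma\le C\sqrt n\,\Lambda^{3/2}$ w.h.p. Inequality (6) gives the upper bound, and Theorem 1(b) gives the lower bound.

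(Step 2: Upper bounds under symmetry) In cases (b) and (c), $m_v=0$ for every $v$. Put $N_n=n^{2\alpha/(2\alpha+1)}$ in case (b) and $N_n=n$ in case (c). Let $h_n=N_n/n$. We claim that w.h.p.

$$\sup_vH(v)\le CN_n^2\Lambda^3 .\tag{13}$$

In case (c), this follows directly from Lemma 2(c).

In case (b), consider a large block of size $N$ and span $J$. Its average slack is at least $c\max_{x\in J}|x|^\alpha$, and $\max_{x\in J}|x|\ge|J|/2\ge cN/n$. By (3), each index $i$ in the block satisfies

$$N\le C\Lambda\min\{N_n,|s_i|^{-2\alpha}\}.$$

The same bound is immediate for the remaining blocks. Hence $e_i^2\le C\Lambda^2\min\{N_n,|s_i|^{-2\alpha}\}$ for all $i$.

By Lemma 2(a), at most $C2^jN_n$ scores have $|s_i|\le2^jh_n$. Since $h_n^{-2\alpha}=N_n$, summing over $j\ge0$ proves (13). Lemma 5(a) and (6) now give $\theta(\hat v)\le CN_n\Lambda^3/n^2$.

(Step 3: Lower bounds under symmetry) By spherical symmetry, we may rotate the ball in (B) so that $\langle v^*,x_0\rangle=0$. Apply Lemma 7 with $J_n=[-ch_n,ch_n]\subset J_0$ and $b=\lfloor N_n/\Lambda\rfloor$. We may take $\epsilon_n=CN_n^{-1/2}$ in case (b) and $\epsilon_n=0$ in case (c). Thus, w.h.p.,

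$$\sum_{i:\,s_i\in J_0}e_i^2\ge cN_n^2/\Lambda^2 .$$

Set $\lambda=N_n/\Lambda^2$. By Lemma 2(c), $\max_i|e_i|\le C\sqrt{n\Lambda}\le\lambda$ w.h.p. Lemma 5(b) then gives $\|\Gamma(v^*)\|>\lambda$ w.h.p., and (5) yields $\theta(\hat v)\ge cN_n/(n^2\Lambda^2)$. The ratio $N_n/n^2$ has the stated exponent in both cases. □

### A.4 Details of Example 1 and Proof of Theorem 2

**Verification of the Assumptions.** Every one-dimensional projection of $U$ is uniform on $[-1,1]$. Hence every such projection of $Z$ has density

$$p_0(x)=\mathbb E\big[(2T)^{-1}\mathbf 1\{T>|x|\}\big].$$

This even function equals $K$ on $[-1,1]$ and decreases strictly on $[1,2]$. The projection of $\varrho_0$ along $v=(v_1,v_2)$ has density $p_0(x/a_v)/a_v$, where $a_v=\sqrt{1+3v_2^2}$.

The density $\varrho_0$ is smooth and is positive exactly on the ellipse $s^2+w^2/4<4$. The perturbation has integral zero and is supported on a compact subset of this ellipse. For small $\eta$, the function $\varrho$ is therefore a smooth probability density, positive on the same set.

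This gives (A6) and (B). Each projected density is positive in the interior of a bounded interval and zero outside it, which gives (A1) and (A2). Assumption (A3) follows from the Glivenko–Cantelli theorem and uniform continuity of the quantile function.

For (A4), we may assume $v_1\ge0$. The perturbation changes every projected density by at most $C\eta$. If $|v_2|\ge0.1$ or $x\ge1.1$, then $p_0(x/a_v)/a_v\le K-c$. For small $\eta$, it follows that $p_v(x)\le K-c/2$ there.

In the remaining case, $s(w):=(x-v_2w)/v_1\le1.3$ for $|w|\le1$. Integration by parts shows that the perturbation contributes

$$-\frac\eta{v_1}\int\Big(g(s(w))^2+\frac{v_2}{v_1}\,g(s(w))^\beta\Big)\chi(w)\,dw\le\frac{\eta v_2^2}{4v_1^3}$$

to $p_v(x)$. The inequality uses $0\le g^\beta\le g$ and completing the square. The unperturbed density is at most $K/a_v\le K(1-v_2^2)$ in this case. Thus $p_v(x)\le K$ when $\eta\le K$, which proves (A4).

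**The Conditional Mean.** We identify $m_v$ with its coordinate along $(-v_2,v_1)$. At $v^*$,

$$p:=p_{v^*}=p_0-\eta\mu,\qquad m:=m_{v^*}=\eta q/p.$$

The function $m$ is smooth and vanishes outside $[0,1.5]$. On $[0,1]$, the density $p=K-\eta g^2$ is nonincreasing and $q\ge0$. Hence

$$m'\ge cg^\beta\quad\text{on }[0,1].\tag{14}$$

On $[0,1.3]$ we have $0\le q\le1.3g^\beta$ and $K-p\ge\eta g^2$. On $[1/2,\infty)$ we have $K-p\ge c$. It follows that $|m'|\le C(K-p)^{\beta/2}$ everywhere.

For $v$ near $v^*$, smoothness gives $|p_v-p|\le C\theta(v)$, and it gives $|m_v'-m'|\le C\theta(v)$ on $[-1.8,1.8]$. For $|x|\ge1.7$, the line $v^\top f=x$ misses the perturbation. There $m_v$ is the conditional mean of the elliptical law $\varrho_0$, which is linear with slope $3v_1v_2/a_v^2=O(\theta(v))$. Thus, throughout the interior of the support,

$$|m_v'|\le C\big(K-p_v+\theta(v)\big)^{\beta/2}.\tag{15}$$

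In particular, $m_v$ has uniformly bounded variation near $v^*$. Theorem 3(a) proves the assertion about larger values of $K$.

**Upper Bound.** Let $v\in\mathcal N$. Consider a large block $B$ with size $N$ and span $J$, and note that $\theta(v)\le n^{-2/3}\le\sqrt{\Lambda/N}$. By (15), Jensen's inequality, and (3), the oscillation of $m_v$ on $J$ is at most $C(\Lambda/N)^{\beta/4}$. Since $e$ sums to zero on $B$,

$$\Big|\sum_{i\in B}e_im_v(s_i)\Big|\le CN\sqrt{N\Lambda}\,(\Lambda/N)^{\beta/4}\le CNn^{1/2-\beta/4}\Lambda .$$

The remaining blocks contribute at most $Cn\Lambda$ in total. The fluctuation in Lemma 5(a) is also at most $Cn\Lambda$, because $H(v)\le Cn^2\Lambda$. Therefore, w.h.p.,

$$\bar\Gamma\le Cn^{3/2-\beta/4}\Lambda.\tag{16}$$

By (6), $\theta(\hat v)\le Cn^{-1/2-\beta/4}\Lambda^2$.

**Lower Bound.** Take $v=v^*$ and $J_n=[4/\Lambda,\ 4/\Lambda+\Lambda^{-2}]$. On this interval $g\asymp n^{-1/4}$, so the slack is $O(n^{-1/2})$. Lemma 7 applies with $b=\lfloor n/\Lambda^3\rfloor$. W.h.p. it gives a window in $J_n$ whose center $k$ satisfies $E_k\ge b^{3/2}/4$.

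Consecutive values of $E$ differ by at most $C\sqrt{n\Lambda}$. Hence

$$E_j\ge b^{3/2}/8\quad\text{for }k\le j\le k+b',\qquad b':=\lfloor cn/\Lambda^5\rfloor\le b .$$

By Lemma 2(b), $s_{k+b'}-s_k\ge c\Lambda^{-5}$. Using (14), we obtain

$$\sum_{j=k}^{k+b'-1}E_j\big(m(s_{j+1})-m(s_j)\big)\ge cn^{3/2-\beta/4}\Lambda^{-10}.$$

The other terms of the sum in (12) cannot cancel this contribution. Those with $s_{j+1}\le1$ are nonnegative, by (1) and the monotonicity of $m$.

If $s_{j+1}>1$ and $E_j\ne0$, then $j$ and $j+1$ lie in a block whose span reaches beyond $1$. At least one eighth of that span lies in $[1/2,2]$, so its average slack is at least $c$. By (3), the block has $O(\Lambda)$ points, and so $E_j\le C\Lambda^2$. Since $m$ has bounded variation, these terms total $O(\Lambda^2)$.

The fluctuation in Lemma 5(a) is $O(n\Lambda)$, which is negligible because $\beta<2$. Thus, w.h.p.,

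$$\|\Gamma(v^*)\|\ge cn^{3/2-\beta/4}\Lambda^{-10}.$$

Inequalities (7) and (16) give $\theta(\hat v)\ge cn^{-1/2-\beta/4}\Lambda^{-21}$. This completes the proof of the claims in Example 1. □

**Proof of Theorem 2.** Example 1 gives every $\kappa\in[3/4,1)$. With a larger $K$, it also gives $\kappa=3/2$.

For $\kappa=1$, use the law of $(Z_1,Z_2)$ from Example 1, with $K=p_0(0)$, and apply Theorem 3(c).

For $\kappa\in(1,3/2)$, choose $\alpha>1/2$ with $\kappa=1+1/(2\alpha+1)$. Use the law of $(Z_1,Z_2)$, where $T$ now has density $(\alpha+1)u^\alpha$ on $(0,1)$. Its projected density is

$$p(x)=K(1-|x|^\alpha)\quad\text{on }[-1,1],\qquad K=\frac{\alpha+1}{2\alpha},$$

so Theorem 3(b) applies.

Each of the last two laws is supported on a disc, with a density that is bounded below on compact subsets of its interior. Conditions (A1)–(A3) and (B) follow as in Example 1. □

### A.5 Proof of Proposition 2

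(a) At $v^*$, a block of $N\ge2$ points has a span of length at most $l(N-1)$. The expected number of $N$-point subsets with this property is at most

$$n\binom{n-1}{N-1}\big(Kl(N-1)\big)^{N-1}\le n(3Knl)^{N-1}.$$

Since $y_i-y_j\le j-i$ for $i\le j$, the oscillation of $y$ on such a block is at most $2N$. The block therefore contributes at most $4N^3$ to $H(v^*)$. Singleton blocks contribute nothing. For $l\le n^{-2}$ and large $n$,

$$\mathbb EH(v^*)\le\sum_{N\ge2}4N^3n(3Knl)^{N-1}\le C.$$

On the event of Lemma 3, Proposition 1 and (2) show that both losses are at least $cM$ wherever $\theta(v)\ge M/n^2$. Both losses equal $H(v^*)$ at $v^*$. Markov's inequality completes the proof.

(b) Given $F$, the $\binom n2$ hyperplanes $(f_i-f_j)^\perp$ divide the sphere into at most $Cn^{2(d-1)}$ cells, and $t$ is constant on each cell (Cover, 1967). Outside a null set, $\tilde v$ therefore takes at most this many values. A ball of radius $\epsilon/n^2$ covers at most a fraction $C(\epsilon/n^2)^{d-1}$ of the sphere. A union bound proves the claim. □
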